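# Nearly Optimal Sketches for Submodular Norms Over Multiple Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

*Let signals $f_s:\{1,\dots,N\}\to\{0,\dots,M\}$ arrive as a stream of tuples $(i,f_s(i))$, and let $f_{\max}$ be their coordinate-wise maximum. Max-stable sketches estimate the $\ell_\alpha$-norms of $f_{\max}$ in very little space. We determine the worst-case space needed for an arbitrary submodular norm and, more generally, for any monotone submodular functional. The functional is fixed in advance, and neither time nor read-only tables are charged. For approximation factor $D$ the answer is $1+N/D^3$, up to factors polylogarithmic in $N$, $M$ and the dynamic range of the functional. The upper bound is attained by a one-pass sketch that is merged by taking maxima. The lower bound holds for a matroid norm and any polynomial number of passes. The exponent 3 becomes 2 for general monotone norms. It also becomes 2 for submodular set functions that can be accessed only through polynomially many value queries.*

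## 1 Introduction

Suppose that a network operator records the peak rate of every source and wants to know how much traffic could reach a given server if all sources peaked together. Without bottlenecks, the answer is the sum of the peaks, which is the max-dominance norm of Cormode and Muthukrishnan [8]. When sources share links, the answer is a maximum flow. This is a monotone submodular function of the peaks [10], and it no longer splits into one term per source. Stoev, Hadjieleftheriou, Kollios and Taqqu [19] set out to estimate functionals of such peak signals in one pass, and did so for every $\ell_\alpha$-norm. We ask how much space the whole submodular class requires.

Formally, a *signal* is an element of $\{0,\dots,M\}^N$, and $\vee$ and $\wedge$ denote the coordinate-wise maximum and minimum. The input is a sequence of tuples $(i,v)$ in any order. Its *dominant signal* assigns to $i$ the largest $v$ seen with $i$, or $0$ if there is none. A functional $\Phi$ is *monotone submodular* if $\Phi(0)=0$, if $f\le g$ implies $\Phi(f)\le\Phi(g)$, and if
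$$\Phi(f\vee g)+\Phi(f\wedge g)\le \Phi(f)+\Phi(g).\tag{1}$$
We scale $\Phi$ so that its nonzero values lie in $[1,R]$, where $R\ge4$. A *$D$-approximation* of $\Phi(f)$ is a number $L$ with $L\le\Phi(f)\le DL$. The *space* of an algorithm is the number of bits it carries from one tuple to the next. Except in Section 5, the algorithm may depend on $\Phi$ arbitrarily, and its running time and read-only tables are not charged.

A *monotone norm* is a norm that, on nonnegative vectors, is a maximum of nonnegative linear functions. It is a *submodular norm* if it also satisfies (1) [15]. Examples are the $\ell_\alpha$-norms for $\alpha\ge1$, the sum of the $k$ largest entries, and the maximum weight of an independent set in a loopless matroid. If the unit vectors have norm 1, then all nonzero values lie in $[1,NM]$.

To our knowledge, two general methods were available for this class. Sampling coordinates uniformly gives a $D$-approximation in space about $N/D$. Replacing the norm by a weighted $\ell_2$-norm [12] and applying [19] takes polylogarithmic space, but loses a factor of about $\sqrt N$.

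Our main result is that space $\tilde O(1+N/D^3)$ always suffices, and that this is optimal. Here and below, a tilde hides factors polylogarithmic in $N$, $M$ and $R$. At $D=N^{1/4}$, for example, the space is about $N^{1/4}$, while uniform sampling uses $N^{3/4}$. We also show that both submodularity and advance knowledge of $\Phi$ are needed.

| Class of functionals | Worst-case space | Theorems |
|---|---|---|
| Monotone submodular functionals, or submodular norms | $\tilde\Theta(1+N/D^3)$ | 1 and 3 |
| All monotone norms | $\tilde\Theta(1+N/D^2)$ | 2 and 3 |
| Monotone submodular, $M=1$, polynomially many value queries | $\tilde\Theta(1+N/D^2)$ | 4 |

All our sketches satisfy $E(f\vee g)=E(f)\vee E(g)$. They are therefore insensitive to order and duplicates, and can be computed at separate sites and merged.

The idea of the upper bound is as follows. By the minimax theorem, we may assume that the signals of value at most 1 come from a known distribution. We look at the input through windows that are themselves drawn from this distribution. After one fixed signal of value $O(D)$ is discounted, two independent draws overlap in value only about $1/D$. A small input thus looks very small through a window. This allows us to sample the window sparsely and still notice a large input.

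## 2 Related Work

Dominance norms were introduced by Cormode and Muthukrishnan [8]. Gibbons and Tirthapura [11] studied coordinated sampling on unions of streams, and Pavan and Tirthapura [16] estimated the dominance $\ell_1$-norm by counting distinct elements in ranges. The max-stable sketch [19, 20] handles every $\ell_\alpha$-norm and recovers large entries exactly. We keep its merge rule and its point estimator, and replace its independent Fréchet weights by correlated filters adapted to $\Phi$.

For additive updates, Andoni, Krauthgamer and Razenshteyn [2] relate the sketching of norms to embeddings, and Błasiok et al. [5] characterize the streaming complexity of symmetric norms. Those sketches depend on the multiplicities of the updates, so they do not directly apply to maxima.

Another line of work seeks a short description of a submodular *function*, whereas we summarize its *argument*. Goemans et al. [12] approximate every monotone submodular set function within about $\sqrt N$ by the square root of an additive function. Balcan and Harvey [4] show that descriptions of polynomial size must lose a factor $\tilde\Omega(N^{1/3})$. See also [3, 7, 9]. The matroids in Section 4 are those of Balcan and Harvey, with parameters chosen to give a bound at every $D$. The hard functions in Section 5 come from [12, 21]. For general monotone norms, one-pass lower bounds of order $N/D^2$ also follow from multi-party set disjointness [6].

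Several of our tools are standard. Lemma 2 is Edmonds' greedy construction [10]. The telescoping in Lemma 3 is analogous to the conditioning argument used in correlation rounding [17]. Level sets and heavy-tailed weights are familiar from [13, 1]. We also use Yao's minimax principle [22] and Newman's reduction of randomness [14].

## 3 The Filtered Max-Sketch

### 3.1 Initial Construction

A *max-sketch* with $K$ registers has the form
$$E_j(f):=\max_{1\le i\le N} z_j(i,f(i)),\qquad 1\le j\le K,\tag{2}$$
where each $z_j(i,\cdot)$ is a nondecreasing map from $\{0,\dots,M\}$ to itself with $z_j(i,0)=0$. A register occupies $\lceil\log_2(M+1)\rceil$ bits. A tuple $(i,v)$ is inserted by replacing each $E_j$ with $\max\{E_j,z_j(i,v)\}$.

Sparse signals can be recovered from such registers. Let $u$ be a signal on $n$ coordinates, and let $t\ge1$ be an integer. Form $\lceil e(t+1)\ln(20n)\rceil$ random sets, placing each coordinate in each set independently with probability $1/(t+1)$. Record the maximum of $u$ on each set. Let $\hat u(x)$ be the least value recorded for a set containing $x$, or $M$ if there is no such set. This is the point estimator of [19] with zero-one weights.

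**Lemma 1.** *We always have $\hat u\ge u$. If $u$ has at most $t$ nonzero entries, then $\hat u=u$ with probability at least $19/20$.*

*Proof.* The first claim is immediate. A given set contains $x$ and no other coordinate of the support with probability at least $1/(e(t+1))$. One such set gives $\hat u(x)=u(x)$. Each $x$ therefore fails with probability at most $1/(20n)$. $\square$

### 3.2 Two Consequences of Submodularity

Let $\Phi$ be monotone submodular. Write
$$\Phi_h(f):=\Phi(f\vee h)-\Phi(h)$$
for the value of $f$ after discounting $h$. If $h\le h'$, then (1), applied to $f\vee h$ and $h'$, together with monotonicity gives
$$\Phi_{h'}(f)\le\Phi_h(f).\tag{3}$$
In particular $\Phi_h\le\Phi$, so $\Phi(f\vee h)\le\Phi(f)+\Phi(h)$.

Let $f[B]$ agree with $f$ on $B$ and vanish elsewhere, and write $f[i]$ for $f[\{i\}]$. For a vector $y$, put $y(B)=\sum_{i\in B}y_i$.

**Lemma 2.** *For all signals $f$ and $h$ there is a vector $y\ge0$ such that*
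$$\sum_i y_i=\Phi_h(f)\qquad\text{and}\qquad y(B)\le\Phi_h(f[B])\ \text{ for every }B.\tag{4}$$

*Proof.* Let $y_i$ be the value of $f[i]$ after discounting $h\vee f[\{1,\dots,i-1\}]$. These values telescope to $\Phi_h(f)$. By (3), $y_i$ is at most the value of $f[i]$ after discounting only $h\vee f[B\cap\{1,\dots,i-1\}]$. Over $i\in B$, the latter values telescope to $\Phi_h(f[B])$. $\square$

Call a signal *small* if $\Phi(f)\le1$.

**Lemma 3.** *Let $\mu$ be a distribution on small signals, and let $m\ge1$ be an integer. There is a signal $h$ with $\Phi(h)\le m$ such that, for independent $g,g'\sim\mu$,*
$$\mathbb E\,\Phi_h(g\wedge g')\le 1/m.\tag{5}$$

*Proof.* Draw $g,g_1,\dots,g_m$ independently from $\mu$. Put $h_0=0$ and $h_j=g_1\vee\dots\vee g_j$. By (3),
$$\sum_{j=1}^m\Phi_{h_{j-1}}(g\wedge g_j)\le\sum_{j=1}^m\Phi_{g\wedge h_{j-1}}(g\wedge g_j)=\Phi(g\wedge h_m)\le1 .$$
The equality holds because $(g\wedge h_{j-1})\vee(g\wedge g_j)=g\wedge h_j$.

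For some $j$, the $j$-th term on the left has expectation at most $1/m$. Since $h_{j-1}$ is independent of $(g,g_j)$, some realization $h$ of $h_{j-1}$ satisfies (5). It is a maximum of fewer than $m$ small signals, so $\Phi(h)\le m$. $\square$

### 3.3 Testing One Threshold

Let $m\ge2$ be a power of two, and set
$$\ell=1+\log_2m,\qquad \tau=20\ell,\qquad \Delta=201\,m\tau,\qquad t=\lceil 20\ell N/m^3\rceil .$$
Call a signal *large* if $\Phi(f)\ge\Delta$. Fix a distribution $\mu$ on small signals, and let $h$ be given by Lemma 3. Define the tail probabilities
$$q_i(v):=\mathbb P_{g\sim\mu}\{g(i)\ge v\}.$$

We use $m$ *filters*, numbered $0,\dots,m-1$. Filter $j$ has a weight $a_j$, a window $g_j$, which is a signal, and a sampled set of coordinates $S_j$. All random choices are independent.

* Filter $0$ has weight $a_0=1$ and window $g_0\equiv M$. Each coordinate enters $S_0$ with probability $1/m$.
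* For each $a\in\{2,4,\dots,m\}$ there are $m/a$ filters of weight $a$. Each has a window drawn from $\mu$, and each coordinate enters its sampled set with probability $1/a$.

The *view* of $f$ through filter $j$ is the signal $u_j$ defined as follows. With $v=\min\{f(i),g_j(i)\}$, put
$$u_j(i):=\begin{cases}v&\text{if } i\in S_j\text{ and }q_i(v)\le a_j/m^2,\\ 0&\text{otherwise.}\end{cases}\tag{6}$$
This is a nondecreasing function of $f(i)$. We regard $u=(u_0,\dots,u_{m-1})$ as one signal on $mN$ coordinates, and store the registers of Lemma 1 for it.

We also store an *alarm* bit, which is 1 exactly when
$$a_j\,\Phi_h\big((f\wedge g_j)[i]\big)>\tau\quad\text{for some } i\text{ and }j.\tag{7}$$
All these registers have the form (2), and there are $O(t\log(mN))$ of them. Algorithm 1 maintains them.

> **Algorithm 1: Filtered Insertion**
>
> **Input:** a tuple $(i,v)$.
>
> For each filter $j$:
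> 1. Let $v'=\min\{v,g_j(i)\}$, and let $x$ be the signal with value $v'$ at $i$ and $0$ elsewhere.
> 2. If $a_j\Phi_h(x)>\tau$, set the alarm.
> 3. If $i\in S_j$ and $q_i(v')\le a_j/m^2$, raise to at least $v'$ every register whose set contains $(j,i)$.

The test answers "large" if the alarm is set or if
$$\sum_j a_j\Phi_h(\hat u_j)>\tau.\tag{8}$$
Otherwise it answers "small".

**Lemma 4.** *If $f\sim\mu$ is independent of the test, then the answer is "small" with probability at least $4/5$.*

*Proof.* By (5),
$$\mathbb E\sum_j a_j\Phi_h(f\wedge g_j)\le1+\sum_{a\in\{2,4,\dots,m\}}\frac ma\cdot a\cdot\frac1m=\ell .$$
By Markov's inequality, with probability at least $19/20$,
$$\sum_j a_j\Phi_h(f\wedge g_j)\le\tau.\tag{9}$$

Next we bound the support of $u$. For any $\theta\ge0$, the set $\{v:q_i(v)\le\theta\}$ is empty or has the form $\{v\ge v_0\}$. Hence $\mathbb P\{q_i(f(i))\le\theta\}\le\theta$. In particular, the expected support of $u_0$ has size at most $N\cdot m^{-2}\cdot m^{-1}$.

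For a filter of weight $a\ge2$, the event $u_j(i)\ne0$ requires three independent events:
$$i\in S_j,\qquad q_i(f(i))\le a/m^2,\qquad q_i(g_j(i))\le a/m^2.$$
The expected number of nonzero entries over all filters of weight $a$ is therefore at most
$$\frac ma\cdot N\cdot\frac1a\cdot\Big(\frac a{m^2}\Big)^2=\frac N{m^3}.$$
The expected total is at most $\ell N/m^3$. So $u$ has at most $t$ nonzero entries with probability at least $19/20$.

By Lemma 1, with probability at least $17/20$ we have both (9) and $\hat u=u$. Since $u_j\le f\wedge g_j$, neither (7) nor (8) then holds. $\square$

**Lemma 5.** *For every large signal $f$, the answer is "large" with probability at least $4/5$.*

*Proof.* Take $y$ from Lemma 2. Its total is $\Phi_h(f)\ge\Delta-m$. Write
$$p_i=q_i(f(i)),\qquad C(g)=\{i:g(i)\ge f(i)\}.$$
Thus $i\in C(g)$ with probability $p_i$ when $g\sim\mu$. Since $f[C(g)]\le g$, (4) gives
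$$y(C(g))\le1\quad\text{for every small }g.\tag{10}$$
Averaging over $\mu$ yields $\sum_ip_iy_i\le1$. The coordinates with $p_i>1/m$ therefore carry $y$-mass at most $m$.

Divide the other coordinates into the classes
$$I_1=\Big\{i:p_i\le \frac1{m^2}\Big\},\qquad I_a=\Big\{i:\frac a{2m^2}<p_i\le\frac a{m^2}\Big\}\quad(a=2,4,\dots,m).$$
Together they carry mass at least $\Delta-2m\ge200m\tau$. Split each class into a heavy part $H_a=\{i\in I_a:ay_i>\tau\}$ and a light part $G_a=I_a\setminus H_a$. One of the following two cases applies.

*Case 1: $\sum_a y(H_a)\ge100m\tau$.* Suppose that a filter $j$ of weight $a$ has some $i\in H_a\cap C(g_j)$. Then
$$a\,\Phi_h\big((f\wedge g_j)[i]\big)=a\,\Phi_h(f[i])\ge ay_i>\tau,$$
and the alarm is set. If $H_1\neq\emptyset$, filter $0$ always does this. Assume that $H_1=\emptyset$.

By (10), a filter of weight $a\ge2$ satisfies
$$\mathbb P\{H_a\cap C(g_j)\ne\emptyset\}\ge\mathbb E\,y(H_a\cap C(g_j))\ge\frac{a}{2m^2}\,y(H_a).$$
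The windows are independent, so the alarm stays off with probability at most
$$\exp\Big(-\sum_{a\ge2}\frac ma\cdot\frac a{2m^2}\,y(H_a)\Big)\le e^{-50\tau}<\frac15 .$$

*Case 2: $\sum_a y(G_a)\ge100m\tau$.* Define
$$W_j=a_j\,y\big(G_{a_j}\cap C(g_j)\cap S_j\big),\qquad W=\sum_jW_j.$$
On the set appearing in $W_j$, the view $u_j$ agrees with $f$. By (4) and $\hat u\ge u$, the left side of (8) is at least $W$. This holds whether or not $u$ is sparse.

For filter $0$ we have $\mathbb EW_0=y(G_1)/m$ and
$$\operatorname{Var}W_0\le\frac1m\sum_{i\in G_1}y_i^2\le\tau\,\mathbb EW_0.$$

For a filter of weight $a\ge2$, put $X_j=y(G_a\cap C(g_j))$. By (10), $X_j\le1$. Given $g_j$, the variable $W_j$ has mean $X_j$ and variance at most
$$\sum_{i\in G_a\cap C(g_j)}ay_i^2\le\tau X_j.$$
It follows that
$$\mathbb EW_j\ge\frac a{2m^2}\,y(G_a),\qquad \mathbb EW_j^2\le\mathbb E(X_j^2+\tau X_j)\le2\tau\,\mathbb EW_j .$$

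Summing over the independent filters gives
$$w:=\mathbb EW\ge\frac1{2m}\sum_ay(G_a)\ge50\tau,\qquad \operatorname{Var}W\le2\tau w.$$
By Chebyshev's inequality,
$$\mathbb P\{W\le\tau\}\le\frac{2\tau w}{(w/2)^2}\le\frac8{50}<\frac15.\qquad\square$$

### 3.4 Estimating the Functional

It remains to remove the dependence on $\mu$ and to combine thresholds.

**Theorem 1.** *Let $\Phi$ be a monotone submodular functional on $\{0,\dots,M\}^N$ with nonzero values in $[1,R]$, $R\ge4$. Let $2\le D\le N$ and $0<\delta\le1/3$. There is a random max-sketch, depending on $\Phi$, with*
$$K=O\Big(\Big(1+\frac{N\log^4D}{D^3}\Big)\log N\,\log R\,\log\frac{\log R}{\delta}\Big)$$
*registers that, for every signal $f$, yields a $D$-approximation of $\Phi(f)$ with probability at least $1-\delta$. The registers and the random seed together occupy $O(K\log(M+1))$ bits.*

*Proof.* If $D$ is below a suitable absolute constant, store the whole signal in $N$ registers. Otherwise, let $m\ge2$ be the largest power of two for which $2\Delta\le D$. Then $m\le N$ and $m=\Omega(D/\log D)$. The test of Section 3.3 uses
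$$K_0=O\big((1+N\log^4D/D^3)\log N\big)$$
registers, and $K_0$ does not depend on $\mu$.

A *deterministic test* consists of $K_0$ registers of the form (2) and a Boolean function of their contents. There are finitely many such tests. Let $\pi$ be any distribution on signals that are small or large. Let $\mu$ be $\pi$ conditioned on being small, or the point mass at $0$ if that event has probability zero. By Lemmas 4 and 5, some deterministic test errs with probability at most $1/5$ under $\pi$. The minimax theorem now gives one distribution on tests that errs with probability at most $1/5$ on *every* small or large signal.

Draw a list of $O(N\log(M+1))$ tests from this distribution. By Hoeffding's inequality and a union bound over the $(M+1)^N$ signals, the list can be fixed so that at most a quarter of its tests err on each small or large signal. A uniform index into the list takes $O(K_0\log(M+1))$ bits.

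Apply this construction to $\Phi/\rho$ for every power of two $\rho\in[1,R]$. For each $\rho$, take the majority of $O(\log(\delta^{-1}\log R))$ independent tests. With probability at least $1-\delta$, the following holds for all $\rho$: the answer "large" implies $\Phi(f)>\rho$, and the answer "small" implies $\Phi(f)<\Delta\rho$.

One further register records whether $\Phi(f[i])>0$ for some $i$. If not, then $\Phi(f)=0$ by subadditivity, and we output $0$. Otherwise we output the largest $\rho$ answered "large", or $1$ if there is none. Call the output $L$. Then $L\le\Phi(f)$. Moreover, either $2L>R$ or the threshold $2L$ was answered "small". In both cases $\Phi(f)\le2\Delta L\le DL$. $\square$

### 3.5 Estimating General Monotone Norms

Lemma 3 relies on submodularity. Without it we can still use filter $0$ alone, at the cost of a factor of about $D$ in space.

**Theorem 2.** *The conclusion of Theorem 1 holds for every monotone norm whose nonzero values on signals lie in $[1,R]$, with $N\log^4D/D^3$ replaced by $N/D^2$.*

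*Proof.* In Section 3.3 take $h=0$, $\ell=1$ and $t=\lceil20N/m^2\rceil$, so that $\tau=20$ and $\Delta=4020m$. Keep only filter $0$, and raise its cutoff in (6) from $1/m^2$ to $1/m$.

For $f\sim\mu$, inequality (9) always holds, and the expected support of $u_0$ has size at most $N/m^2$. This gives Lemma 4.

For a large $f$, choose a nonnegative linear function $c$ that is dominated by the norm and attains it at $f$. Then $y_i=c_if(i)$ satisfies (4). The proof of Lemma 5 applies with the single class $I_1=\{i:p_i\le1/m\}$. The proof of Theorem 1 then goes through with $m=\Theta(D)$. $\square$

## 4 The Lower Bound

We now show that no streaming algorithm has a better exponent. We construct many norms that disagree on a common list of inputs, and then count algorithms. Throughout, we identify sets with their indicator signals.

Set aside $k$ disjoint groups of $w$ coordinates each. A *random transversal* takes one uniform element from each group, independently. We use the following standard estimate. Suppose that, in a sequence of events, the conditional probabilities given the past are bounded by constants with sum at most $\lambda$. Then, for every positive integer $x$,
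$$\mathbb P\{\text{at least }x\text{ of the events occur}\}\le\lambda^x/x!\le(e\lambda/x)^x.\tag{11}$$

**Lemma 6.** *Let $d,r\ge2$ be integers, and let $Q=2^{r-2}$. If $N\ge88\,d(d+1)^2r$, there are sets $A_1,\dots,A_Q$ of equal size with the following property. For every $B\subseteq\{1,\dots,Q\}$ there is a submodular norm $\Phi^B$, equal to $1$ on the unit vectors, such that*
$$\Phi^B(A_j)\le r\ \ \text{for } j\in B,\qquad \Phi^B(A_j)=dr\ \ \text{for } j\notin B.\tag{12}$$
*With monotone norms in place of submodular norms, $N\ge11d^2r$ suffices.*

*Proof.* We follow the construction of [4]. Put $k=(d+1)r$ and $w=88d(d+1)$, and let the $A_j$ be independent random transversals. Write $A(J)=\bigcup_{j\in J}A_j$.

Fix $J$ of size $n$, where $1\le n\le4d$, and reveal its $nk$ choices in turn. Each repeats an earlier choice with probability at most $4d/w$. We may therefore use (11) with $\lambda=4dnk/w=nr/22$. The probability of at least $nr/2$ repetitions is at most $(e/11)^{nr/2}\le2^{-nr}$. Since $\sum_{n\ge1}Q^n2^{-nr}<1$, we can fix the sets so that
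$$|A(J)|\ge(k-r/2)|J|\quad\text{whenever }|J|\le4d.$$

Define
$$F(X,J)=|X\cup A(J)|-dr|J|,\qquad \phi(X)=\min\Big\{dr,\ \min_{J\subseteq B,\ |J|\le2d}F(X,J)\Big\}.$$
By the choice of the sets,
$$F(X,J)\ge r|J|/2\quad\text{whenever }|J|\le4d.\tag{13}$$
Hence $\phi$ is monotone and integer-valued, vanishes on $\emptyset$, and equals $1$ on singletons.

We check submodularity for two sets $X$ and $Y$. If $\phi(X)=dr$, then $\phi(X\cup Y)=\phi(X)$ and $\phi(X\cap Y)\le\phi(Y)$, which is enough. The case $\phi(Y)=dr$ is symmetric. Otherwise $\phi(X)=F(X,J)$ and $\phi(Y)=F(Y,J')$ for admissible $J$ and $J'$. As a function of the pair $(X,J)$, $F$ is a coverage function minus an additive function. Thus
$$\phi(X)+\phi(Y)\ge F(X\cup Y,J\cup J')+F(X\cap Y,J\cap J').$$
The last term is at least $\phi(X\cap Y)$. The other term is at least $\phi(X\cup Y)$: this holds by definition if $|J\cup J'|\le2d$, and otherwise the term exceeds $dr$ by (13).

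For $j\in B$ we have $\phi(A_j)\le F(A_j,\{j\})=r$. For $j\notin B$ and every admissible $J$, (13) gives
$$F(A_j,J)=F(\emptyset,J\cup\{j\})+dr\ge dr.$$
So $\phi$ is the rank function of a loopless matroid and satisfies (12). Its Lovász extension
$$\Phi^B(f)=\int_0^\infty\phi(\{i:f(i)>x\})\,dx$$
is a submodular norm (see [15]) that agrees with $\phi$ on sets.

For monotone norms, take $k=dr$ and $w=11d$. By (11), two random transversals share at least $r$ elements with probability at most $(e/11)^r\le4^{-r}$. We can therefore fix $Q$ transversals whose pairwise intersections are smaller than $r$. Let $\Phi^B(f)$ be the maximum of $\max_if(i)$ and of the sums $\sum_{i\in A_j}f(i)$ over $j\notin B$. This norm satisfies (12). $\square$

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds for all $N\ge2$, $D\ge1$ and $p\ge1$. For some submodular norm equal to $1$ on the unit vectors, every $p$-pass algorithm that returns a $D$-approximation with probability at least $2/3$ uses at least*
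$$cN/D^3-C\log(pN)$$
*bits. For some monotone norm equal to $1$ on the unit vectors, the bound is $cN/D^2-C\log(pN)$. Both bounds hold for indicator signals without repeated tuples, and with free access to random bits.*

*Proof.* Let $d=\lfloor D\rfloor+1$, and take $r$ as large as Lemma 6 allows. If no $r\ge2$ is allowed, the claim is vacuous for suitable constants. Present each $A_j$ in increasing order. By (12), a $D$-approximation of $\Phi^B(A_j)$ is at most $r$ exactly when $j\in B$.

Suppose that every $\Phi^B$ has an algorithm using $b\ge1$ bits. For each $B$, we can fix the random bits so that the algorithm decides whether $j\in B$ correctly for at least $2Q/3$ indices $j$. The resulting program is specified by an initial state, a transition table for each of at most $pN$ steps, and one output bit per state. This takes at most $3pN^2b2^b$ bits.

A single program can serve at most
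$$\sum_{x\le Q/3}\binom Qx\le2^{0.92Q}$$
of the $2^Q$ sets $B$. Therefore $3pN^2b2^b\ge0.08\,Q$, which gives
$$2b\ge r-\log_2(150pN^2).$$
Finally, $r=\Omega(N/D^3)$ for submodular norms and $r=\Omega(N/D^2)$ for monotone norms. $\square$

The norms used here take values at most $N$ on indicator signals. Theorems 1 and 2 are thus optimal up to polylogarithmic factors, even against algorithms that make polynomially many passes.

## 5 Implementation Issues

The sketch of Theorem 1 is obtained by solving a game with exponentially many strategies. We show that expensive access to $\Phi$ cannot be avoided in general.

Let $M=1$, and suppose that the algorithm learns about $\Phi$ only by querying its values. It may make $T$ queries before the stream begins and keep their answers free of charge. It may make another $T$ queries at each tuple and at the end. Whatever it retains from these later queries counts as space. Random bits are free.

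**Theorem 4.** *Consider monotone submodular set functions in this model, with $2\le D\le N$.*

*(a) Given $R$, a max-sketch with the size and accuracy of Theorem 2, not counting its random bits, can be constructed, updated and decoded using time and queries polynomial in $N$, $\log R$ and $\log(1/\delta)$.*

*(b) Every $p$-pass algorithm that, for all matroid rank functions, returns a $D$-approximation with probability at least $2/3$ uses at least $cN/D^2-C\log(pNT)$ bits. Here $c,C>0$ are absolute constants.*

*Proof.* (a) It suffices to construct the test for one threshold, scaled to $1$. Compute a set $U$ that minimizes $\Phi(U)-m|U|/N$. Submodular functions can be minimized in strongly polynomial time with a value oracle [18]. Comparing $U$ with $\emptyset$ gives $\Phi(U)\le m$. Comparing it with $U\cup X$ gives
$$\frac mN\,|X\setminus U|\le\Phi(U\cup X)-\Phi(U)\le\Phi(X).$$

Use the one-filter test from Theorem 2, letting the filter pass exactly the sampled coordinates outside $U$. Every small set has at most $N/m$ elements outside $U$. Its view therefore has expected support of size at most $N/m^2$, and the proof of Lemma 4 applies to each small set individually.

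For a large set, take $y$ from Lemma 2 with $h=0$. Then $y(U)\le\Phi(U)\le m$, and the proof of Lemma 5 applies with $I_1$ equal to the complement of $U$. No minimax step is needed. Repetitions and thresholds are combined as in Theorem 1.

(b) Put $d=\lfloor D\rfloor+1$, $r=\lfloor N/(11d^2)\rfloor$, $k=dr$ and $w=11d$. We may assume $r\ge1$. Let the stream list a random transversal $A$. Following [12, 21], consider the matroid rank functions
$$\phi_0(X)=\min\{|X|,k\},\qquad \phi_A(X)=\min\{|X|,\ k,\ r+|X\setminus A|\}.$$
Their values on $A$ are $dr$ and $r$, so no output is correct for both.

The two functions differ on $X$ only if $|X|<2k$ and $|X\cap A|>r$. For a fixed $X$, (11) with $\lambda=2k/w=2r/11$ bounds the probability of this by $(2e/11)^r\le2^{-r}$.

Fix the random bits of an algorithm that uses $b$ bits. With oracle $\phi_0$, the preprocessing is fixed. The queries at any later step are determined by the step number, the state and the current tuple. All queries therefore belong to a list of at most $3TpN^22^b$ sets, and this list does not depend on $A$.

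If the list has at most $2^{r-2}$ members, then with probability at least $3/4$ the runs with $\phi_0$ and $\phi_A$ coincide. Averaging over the random bits, the two success probabilities sum to at most $5/4$. This is less than the required $4/3$. Hence $b>r-\log_2(12TpN^2)$. $\square$

In particular, any oracle algorithm that uses $o(N/D^2)$ bits and polynomially many passes must make $2^{\Omega(N/D^2)}$ queries, provided that $N/D^2$ grows faster than $\log N$.

## 6 Conclusion

For a submodular norm that is known in advance, the worst-case space needed to approximate it within a factor $D$ on a dominant signal is $\tilde\Theta(1+N/D^3)$. One pass and registers merged by maxima suffice, and polynomially many passes do not improve the exponent. The bound becomes $\tilde\Theta(1+N/D^2)$ for arbitrary monotone norms, and for submodular set functions available only through polynomially many value queries. Our bounds leave the logarithmic factors undetermined. The hard norm in Theorem 3 is obtained by counting, and it would be interesting to find an explicit one.
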